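# How the Pretraining Distribution Shapes In-Context Learning: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Hasan showed that the speed at which a Bayesian in-context learner identifies a task is governed by the pretraining density at that task. We give a short, self-contained proof of this task-selection theorem. It uses Jensen's inequality, the Cauchy–Schwarz inequality and one finite net, and it needs fewer hypotheses than the original. We also give a short proof of their generalization bound. That bound needs a non-degeneracy condition and a convention on the size of the model class, and we show by counterexamples that neither can be omitted.

## 1 Introduction

A model performs in-context learning (ICL) when it adapts to a task using only the examples in its prompt. One explanation treats the pretraining distribution $\pi$ as a prior over tasks and the model as a Bayesian predictor (Xie et al., 2022).

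Azizian and Hasan (2026), cited as [AH] with the numbering of the ICML version, make the role of $\pi$ quantitative. Their Theorem 1 bounds the generalization error when $\pi$ has only finitely many moments. Their Theorem 2, which they call the main theorem, bounds the error in identifying a task $\theta^*$ from $T$ examples by

$$\frac{1+\rho}{(1-\rho)T}\log\frac1{\pi(\theta^*)}+O\Big(\frac{\log T}{T}\Big).$$

Both proofs first build general machinery for dependent sequences.

> *How much of this machinery do the two bounds need?*

This note makes two contributions.

- **Task selection at full strength.** We prove the main theorem, together with its refinement to a reference task $\theta_0\neq\theta^*$. No variational formula, bracketing number or Laplace approximation is used, and $\pi$ needs no moments. The statement (§3.3) and proof (App. B) can be read on their own.
- **Generalization without symmetrization.** We obtain the rate of [AH, Thm. 1] by treating each training sequence as one independent observation. We exclude a degenerate range of parameters, in which that rate is false with uniform constants.

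## 2 Related Work

**Posterior concentration.** The proof in [AH] adapts the method of Zhang (2006); see also Kruijer and van der Vaart (2013). Ours starts instead from an idea of Walker and Hjort (2001), recounted by Bariletto et al. (2025, §3.1). To prove consistency for independent data, they bound half of the likelihood ratio, in the multiplicative sense, by its maximum. We combine this with Zhang's normalization of an exponential moment and with the classical Jensen bound on the marginal likelihood (Barron, 1987).

The shape of the resulting inequality is not new. For independent data and finite bracketing numbers, it is a limiting case of Zhang's Corollary 3.3. What we add is a direct derivation under the hypotheses of [AH]. Truncating at a polynomial radius and handling the exceptional event by Cauchy–Schwarz is an idea we keep from [AH].

**Moment bounds.** Our generalization proof uses a standard martingale inequality (Pinelis, 1994; Rio, 2009) and $L^q$ chaining (Pisier, 1983). Both are proved below. Controlling martingale increments by Wasserstein distances is also standard (Kontorovich and Raginsky, 2016).

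| Step | In [AH] | Here |
|---|---|---|
| Posterior risk | Repeated Donsker–Varadhan with an auxiliary parameter | Jensen's inequality |
| Size of the task space | Bracketing numbers for conditional densities | A maximum over a net is at most a sum |
| Role of the prior | Laplace approximation with two truncations | Prior mass of one ball |
| Generalization | Coupling, convex domination, inductive symmetrization, Rosenthal-type bounds, chaining | Triangle inequality, one moment inequality, chaining |

## 3 Theoretical framework

### 3.1 In-context learning setting

A task $\theta\in\Theta\subset\mathbb R^d$ generates a sequence $X=x_{1:T}$ in $\mathbb R^k$ through conditional densities $p_t(\cdot\mid x_{1:t-1},\theta)$. We write $p_\theta$ for the joint density of $X$ and $\pi$ for the pretraining distribution on $\Theta$. Norms are Euclidean, and $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$.

### 3.2 Generalization error

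In this subsection $\theta\sim\pi$ and $X\sim p_\theta$, and the training sequences $X^1,\dots,X^N$ are independent copies of $X$. For a model $f\in\mathcal F$, put

$$G_f(x)=\frac1T\sum_{t=1}^T\ell_t(f(x_{1:t-1}),x_t),\qquad \mathrm{gen}(f)=\mathbb E\,G_f(X)-\frac1N\sum_{n=1}^NG_f(X^n).$$

A function $\varphi$ of a sequence is *$\lambda$-Lipschitz* if $|\varphi(x)-\varphi(y)|\le\lambda\sum_t\|x_t-y_t\|$. As usual, suprema over $\mathcal F$ are taken to be determined by a countable subclass.

**Assumption 1 (Moment).** For some $q\ge2$, $\kappa:=1+\|\theta\|_q<\infty$.

**Assumption 2 (Dependence).** For $s<t\le T$, in the Wasserstein distance $W_1$:

1. changing $x_s$ moves the law of $x_t$ given $(x_{1:s},\theta)$ by at most $B_T(1+\|\theta\|)$;
2. changing $\theta$ to $\theta'$ moves the law of $x_t$ given the task by at most $A_T\|\theta-\theta'\|$.

**Assumption 3 (Regularity).**

1. The losses are 1-Lipschitz in each argument, and $\|x_t-\mathbb E[x_t\mid x_{1:t-1},\theta]\|_q\le\sigma$.
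2. If $x,y$ differ only at position $s$, then $\frac1T\sum_t\|f(x_{1:t-1})-f(y_{1:t-1})\|\le L_T\|x_s-y_s\|$ for all $f\in\mathcal F$.
3. For some metric on $\mathcal F$, the function $\Delta_{f,g}(x)=\frac1T\sum_t\|f(x_{1:t-1})-g(x_{1:t-1})\|$ is $M_T\operatorname{dist}(f,g)$-Lipschitz, and $\mathbb E\Delta_{f,g}(X)\le\operatorname{dist}(f,g)$. The covering numbers $\mathcal N(u)$ of $\mathcal F$ satisfy $I:=\int_0^{\operatorname{diam}\mathcal F}\mathcal N(u)^{1/q}\,du<\infty$.

The sub-Gaussian hypothesis of [AH], with parameter $\sigma_0$, gives item 1 with $\sigma=\sigma_0\sqrt{2q}$. Item 3 spells out their requirement that the class be uniformly Lipschitz for some metric. Their appendix omits the bound on $\mathbb E\Delta_{f,g}$, but some such bound is necessary (Proposition A.1).

**Theorem 1 (Generalization).** *Under Assumptions 1–3, let $V=2T(\sigma+2\kappa A_T+\kappa B_T\sqrt{qT})$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

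$$\sup_{f\in\mathcal F}|\mathrm{gen}(f)|\le\delta^{-1/q}\sqrt{\frac qN}\,\Big[\big(L_T+\tfrac1T+8IM_T\big)V+8I\Big].\tag{1}$$

*Suppose also that, for some $c>0$,*

$$A_T+B_T\sqrt T\ge c\qquad\text{and}\qquad TL_T\ge c.\tag{2}$$

*Then the right side of (1) is at most*

$$C\,\frac{L_T\,\Gamma_T}{\delta^{1/q}\sqrt N},\qquad \Gamma_T:=\sqrt T\big(1+A_T\sqrt T+B_TT\big),\tag{3}$$

*where $C$ is polynomial in $q,\kappa,\sigma,1/c$ and the size $I(1+M_T/L_T)$ of $\mathcal F$.*

Bound (3) is case (ii) of [AH, Thm. 1], whose constant also absorbs $IM_T/L_T$. It contains their case (i) as well: if $Ne^{-q}\le\delta<e^{-2}$, then $\delta^{-1/q}\le e\le(\log1/\delta)^{3/2}$.

The smallest admissible values of $A_T$, $B_T$ and $TL_T$ are nondecreasing in $T$. For a fixed process and model class, (2) therefore holds for all large $T$, with two exceptions. One is that the samples are independent of each other and of the task. The other is that every model ignores its context.

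> ***Takeaway 1:*** *Independence across tasks supplies the rate in $N$. Within a task, a moment bound on each sample is enough.*

### 3.3 Task selection

Now fix a true task $\theta^*\in\Theta$ and a reference task $\theta_0\in\Theta$, and let $X\sim p_{\theta^*}$. Write $\hat\pi$ for the posterior given $X$ and $K(\theta)=\mathrm{KL}(p_{\theta^*}\|p_\theta)$. For $\rho\in(0,1)$, the error to be bounded is

$$\mathrm{Err}_T=\mathbb E\int D_\rho(\theta\|\theta^*)\,\hat\pi(d\theta),\qquad D_\rho(\theta\|\theta^*)=-\frac{1}{(1-\rho)T}\log\mathbb E\Big[\Big(\frac{p_\theta(X)}{p_{\theta^*}(X)}\Big)^{\rho}\Big].$$

**Assumption 4 (Data generation).** There is $a\ge1$ such that the following hold for every $T\ge2$.

- **(i)** For $R\ge T$, the event
$$\mathcal E_R=\Big\{\max_t\|x_t\|\ge R\ \text{ or }\ \sup_{\|\theta\|\ge R}p_\theta(X)\ge p_{\theta_0}(X)\Big\}$$
has probability at most $T^aR^{-1/a}$.
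- **(ii)** The variable $S_0=\log\sup_\theta\big(p_\theta(X)/p_{\theta_0}(X)\big)$ satisfies $\mathbb ES_0^2\le T^a$.
- **(iii)** If $R\ge2$ and $\theta,\theta',x_1,\dots,x_T$ have norm at most $R$, then $p_\theta(x)\le e^{TR^a\|\theta-\theta'\|}\,p_{\theta'}(x)$.
- **(iv)** For $R>0$, $\mathbb P(\max_t\|x_t\|\ge R)\le T^ae^{-R}$.

The formal hypotheses of [AH, Thm. 2] are their Assumptions 10 and 11. The former gives (i)–(iii): bound each polynomial by a power, and multiply the $T$ one-step likelihood bounds. The latter contains (iv). We do not use its second moment of $\pi$ or its exponential tail bound on the likelihood.

**Theorem 2 (Task selection).** *Let $\rho\in(0,1)$ and $T\ge2$. Under (i)–(iii), every prior $\pi$ satisfies*

$$\mathrm{Err}_T\le-\frac{1}{(1-\rho)T}\log\int e^{-K}d\pi+\frac{10a^3d\log T}{T}.\tag{4}$$

*If (iv) also holds and $\pi$ has a density on $\mathbb R^d$ that is continuous and positive at $\theta_0$, then*

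$$\mathrm{Err}_T\le\frac{1}{(1-\rho)T}\Big[\log\frac1{\pi(\theta_0)}+K(\theta_0)+C\log T+\varepsilon_T\Big].\tag{5}$$

*Here $C$ depends only on $a$, $d$ and $\|\theta_0\|$. The term $\varepsilon_T$ may depend on $\pi$ and tends to $0$.*

Since $\mathrm{Err}_T\ge0$, the bracket in (5) is nonnegative and may be multiplied by $1+\rho$. Taking $\theta_0=\theta^*$, so that $K(\theta_0)=0$, then gives [AH, Thm. 2]. As that theorem requires, the remainder is independent of $\pi$ apart from a negligible term $o(1/T)$.

Likewise, (4) is their Theorem E.1, which allows discrete priors, with $1$ in place of $1+\rho$. To see this, write $K(\theta)=K(\theta_0)+\mathbb E\log(p_{\theta_0}/p_\theta)$.

> ***Takeaway 2:*** *The likelihood ratio of a whole sequence has mean one, whatever the dependence between samples. The proof needs no further tool for dependent data.*

## 4 Discussion

**Limitations.** The task-selection theorem is recovered in full. For generalization, (1) holds under Assumptions 1–3, but its conversion into (3) uses (2). Remark A.1 shows that the first half of (2) can be dropped under the stronger properties on which the original proof relies. We do not reprove the appendix variants in [AH] that separate the second and $q$-th moments of $\pi$ or allow repeated tasks.

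## 5 Conclusion

Both sides of the trade-off found by Azizian and Hasan follow from elementary inequalities applied to whole sequences. In particular, the task-selection error is controlled by the prior mass of one small ball and the logarithm of the size of one net.

## Appendix A. Generalization bounds

### A.1 Two classical lemmas

**Lemma A.1.** *For $q\ge2$, martingale differences $\xi_i$ in $\mathbb R^k$ satisfy $\|\sum_i\xi_i\|_q^2\le q\sum_i\|\xi_i\|_q^2$.*

*Proof.* Let $U,\xi\in L^q$ with $\|U\|_q>0$ and $\mathbb E[\xi\mid U]=0$. Put $u(\tau)=\mathbb E\|U+\tau\xi\|^q$. Jensen's inequality gives $u\ge u(0)>0$, so $u'(0)=0$. Hölder's inequality gives

$$u''\le q(q-1)\,\mathbb E\big[\|U+\tau\xi\|^{q-2}\|\xi\|^2\big]\le q^2u^{1-2/q}\|\xi\|_q^2.$$

Since $2/q\le1$, we have $(u^{2/q})''\le\frac2qu^{2/q-1}u''\le2q\|\xi\|_q^2$. Taylor's formula yields $\|U+\xi\|_q^2\le\|U\|_q^2+q\|\xi\|_q^2$, which also holds when $U=0$. Induction finishes the proof. ∎

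**Lemma A.2.** *If $\|Y_f-Y_g\|_q\le\lambda\operatorname{dist}(f,g)$ on $\mathcal F$, then $\|\sup_f|Y_f-Y_{f_0}|\|_q\le4\lambda I$ for each $f_0\in\mathcal F$.*

*Proof.* Let $u_j=2^{-j}\operatorname{diam}\mathcal F$. Choose minimal $u_j$-nets $\mathcal F_j$, with $\mathcal F_0=\{f_0\}$. Link each point of $\mathcal F_j$ to a point of $\mathcal F_{j-1}$ within distance $2u_j$. A maximum of $q$-th powers is at most their sum, so the largest increment along these links has $L^q$ norm at most

$$2\lambda u_j\,\mathcal N(u_j)^{1/q}\le4\lambda\int_{u_{j+1}}^{u_j}\mathcal N(u)^{1/q}du.$$

Summing over $j\ge1$ bounds the supremum over the union of the nets. Every other $Y_f$ is an almost sure limit of variables indexed by that union. ∎

### A.2 Generalization bound for ICL

**Lemma A.3.** *Every $\lambda$-Lipschitz $\varphi$ satisfies $\|\varphi(X)-\mathbb E\varphi(X)\|_q\le\lambda V$.*

*Proof.* Fix $t$ and reveal $\theta,x_1,\dots,x_t$ in turn. This writes $x_t-\mathbb Ex_t=\xi_0+\dots+\xi_t$ as a sum of martingale differences.

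The means of two laws differ by at most their $W_1$ distance. Average Assumption 2 over a conditionally independent copy of the variable just revealed. This gives $\|\xi_0\|_q\le2\kappa A_T$ and $\|\xi_s\|_q\le\kappa B_T$ for $0<s<t$. Assumption 3 gives $\|\xi_t\|_q\le\sigma$. Applying Lemma A.1 to the middle terms,

$$\|x_t-\mathbb Ex_t\|_q\le2\kappa A_T+\kappa B_T\sqrt{qT}+\sigma=\frac V{2T}.$$

Therefore

$$\|\varphi(X)-\mathbb E\varphi(X)\|_q\le2\|\varphi(X)-\varphi(\mathbb EX)\|_q\le2\lambda\sum_t\|x_t-\mathbb Ex_t\|_q\le\lambda V.\qquad∎$$

**Proof of Theorem 1.** Each $G_f$ is $(L_T+1/T)$-Lipschitz, and $|G_f-G_g|\le\Delta_{f,g}$. Lemma A.3 gives $\|\Delta_{f,g}(X)\|_q\le(1+M_TV)\operatorname{dist}(f,g)$. Applying Lemma A.1 to the $N$ independent sequences, we obtain

$$\|\mathrm{gen}(f_0)\|_q\le\sqrt{q/N}\,(L_T+\tfrac1T)V,$$

$$\|\mathrm{gen}(f)-\mathrm{gen}(g)\|_q\le2\sqrt{q/N}\,(1+M_TV)\operatorname{dist}(f,g).$$

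Lemma A.2 and Markov's inequality now give (1).

Under (2) we have $\Gamma_T\ge cT$. Hence $V\le(2\sigma/c+4\kappa\sqrt q)\Gamma_T$, $\ 1/T\le L_T/c$ and $1\le L_T\Gamma_T/c^2$. Substituting these into (1) gives (3). ∎

**Remark A.1.** The proof in [AH] relies on two properties beyond its stated hypotheses. Its Lemma D.1 needs a single coupling that achieves the bounds of Assumption 2 for all $t$ at once. Its Lemma D.9 needs $G_f-G_g$ to be $M_T\operatorname{dist}(f,g)$-Lipschitz.

Grant both. For 1-Lipschitz $\varphi$, the averaging in Lemma A.3 then applies to $\varphi(X)$ itself, giving $\|\xi_0\|_q\le2\kappa TA_T$ and $\|\xi_s\|_q\le2\sigma+\kappa TB_T$. By Lemma A.1, $V$ can be replaced by $V'=2\sqrt q(\sigma+\kappa)\Gamma_T$. Using this directly on $G_f-G_g$ replaces the bracket in (1) by $(L_T+1/T+4IM_T)V'$. No lower bound on $A_T$ or $B_T$ is then needed.

### A.3 Counterexamples

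This subsection is not used in any proof.

**Proposition A.1.** *With a constant depending only on $q,\kappa,\sigma$, the size of $\mathcal F$ and powers of $\log N$, bound (3) fails if any one of the following is omitted: (a) $A_T+B_T\sqrt T\ge c$; (b) $TL_T\ge c$; (c) $\mathbb E\Delta_{f,g}\le\operatorname{dist}(f,g)$.*

*Proof.* Take $q=2$ and $\delta=0.1$. In each example the samples lie in the unit ball and do not depend on $\theta$. We use the fact that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant and bounds.

**(a)** Let $N=1$ and $T=3n+1$. Choose $2n$ points $u_i^\pm$ in the unit ball of $\mathbb R^3$ at mutual distances at least $h\asymp n^{-1/3}$. The sequence is

$$s_0e_1,\dots,s_ne_1,\quad y_1,\dots,y_n,\quad 0,\dots,0,$$

where the $s_i$ are independent fair signs. Given the signs, the $y_j$ are independent. They are uniform on $\{u_i^{s_i}:1\le i\le n\}$ if $s_0=+$, and uniform on all $2n$ points otherwise. For histories outside the support, read $s_i$ as the sign of the first coordinate.

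Given $s_0$ alone, each $y_j$ is uniform on all $2n$ points. Changing a later sign moves mass at most $1/n$, and changing some $y_j$ does not affect the future. So we may take $B_T=2/n$ and $A_T=1/T$.

Let $F$ count the indices $i$ for which both $u_i^+$ and $u_i^-$ occur among the $y_j$. Then $hF$ is 1-Lipschitz. Use the loss $\ell_t(z,x)=\|z\|$ and a single model, which outputs $(hF/n)e_1$ at the last $n$ steps and $0$ earlier. Then $L_T=1/T$ and $G_f=hF/T$. Moreover,

$$\mathbb EF=\frac n2\Big[1-2\big(1-\tfrac1{2n}\big)^n+\big(1-\tfrac1n\big)^n\Big]\sim\frac n2\big(1-e^{-1/2}\big)^2.$$

When $s_0=+$ we have $F=0$. So with probability at least $1/2$, $\mathrm{gen}(f)=h\,\mathbb EF/T\asymp T^{-1/3}$, whereas $L_T\Gamma_T\asymp T^{-1/2}$.

**(b)** Take $N=T=A_T=B_T=1$, a fair bit $x_1$, the single model $f=0$ and the loss $|z-x|$. Then $\mathrm{gen}(f)=1/2$ with probability $1/2$, while $L_T$ may be arbitrarily small.

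**(c)** Take $T=A_T=B_T=L_T=M_T=1$, and let $x_1$ be uniform on $e_1,\dots,e_{2N}$ in a large dimension. The models are distinct basis vectors $z_J$, indexed by the $N$-subsets $J$ of $\{1,\dots,2N\}$. Set $\ell_1(z_J,e_i)=\mathbf 1\{i\in J\}$. The models have no input, so without the bound on $\mathbb E\Delta_{f,g}$ every metric is admissible, including one with $I\le1$. Yet an empirical minimizer has training loss $0$ and population loss $1/2$ for every $N$. ∎

## Appendix B. Task Selection

Put

$$r_\theta=\frac{p_\theta(X)}{p_{\theta^*}(X)},\qquad Z=\int r_\theta\,\pi(d\theta),\qquad S=\log\sup_\theta r_\theta\ge0,$$

so that $\hat\pi(d\theta)=r_\theta\,\pi(d\theta)/Z$. By (iii), the densities $p_\theta$ all vanish at the same points. Hence $\mathbb Er_\theta=1$ and $\mathbb EZ=1$. Also by (iii), $\theta\mapsto r_\theta$ is almost surely positive and continuous, so $S$ is measurable.

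### B.1 Preliminary lemmas

**Lemma B.1.** *Under (i)–(iii), $\mathbb ES\le10a^3d\log T$.*

*Proof.* Take $R=T^{2a^2}$, so that $\mathbb P(\mathcal E_R)\le T^{-a}$. Let $\mathcal G$ consist of $\theta_0$ and a maximal $1/(TR^a)$-separated subset of $\{\theta\in\Theta:\|\theta\|\le R\}$. Comparing volumes gives $|\mathcal G|\le1+(1+2TR^{a+1})^d\le T^{7a^3d}$. We claim that

$$S\le1+\log\sum_{\eta\in\mathcal G}r_\eta+S_0\mathbf 1_{\mathcal E_R}.$$

On $\mathcal E_R$, this holds because $S=\log r_{\theta_0}+S_0$. Off $\mathcal E_R$, a task with $\|\theta\|\ge R$ has $r_\theta\le r_{\theta_0}$. By (iii), any other task has $r_\theta\le e\,r_\eta$ for some $\eta\in\mathcal G$. This proves the claim.

Taking expectations, and using Jensen's inequality, Cauchy–Schwarz and (ii),

$$\mathbb ES\le1+\log|\mathcal G|+\sqrt{T^a\cdot T^{-a}}\le10a^3d\log T.\qquad∎$$

**Lemma B.2.** $\mathbb E\log Z\ge\log\int e^{-K}d\pi$.

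*Proof.* Let $m=\int e^{-K}d\pi$, which we may assume positive, and let $\nu=e^{-K}\pi/m$. By Jensen's inequality,

$$\log Z\ge\log\Big(m\int r_\theta\,e^{K(\theta)}\,\nu(d\theta)\Big)\ge\log m+\int\big(\log r_\theta+K(\theta)\big)\,\nu(d\theta).$$

The last integral has mean zero, since $\mathbb E\log r_\theta=-K(\theta)$. Fubini's theorem applies because $\mathbb E|\log r_\theta|\le K(\theta)+2$ and $Ke^{-K}$ is bounded. ∎

### B.2 Task selection bound for ICL

**Proof of Theorem 2.** Let $H(\theta)=-\log\mathbb E[r_\theta^\rho]=(1-\rho)T\,D_\rho(\theta\|\theta^*)\ge0$. Jensen's inequality and the bound $r_\theta\le e^{(1-\rho)S}r_\theta^\rho$ give

$$\int H\,d\hat\pi\le\log\int e^{H(\theta)}\frac{r_\theta}{Z}\,\pi(d\theta)\le(1-\rho)S-\log Z+\log\int e^{H(\theta)}r_\theta^\rho\,\pi(d\theta).$$

By the definition of $H$, the last integral has mean one, so its logarithm has mean at most zero. Thus

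$$(1-\rho)T\,\mathrm{Err}_T\le(1-\rho)\,\mathbb ES-\mathbb E\log Z,$$

and Lemmas B.1 and B.2 give (4).

For (5), let $\bar R=\max(2+\|\theta_0\|,\|x_1\|,\dots,\|x_T\|)$. By (iv), there is $b=b(a,\|\theta_0\|)\ge1$ such that, for all $T\ge2$,

$$\mathbb E\bar R^a\le(2+\|\theta_0\|)^a+T^a\int_0^\infty aR^{a-1}e^{-R}\,dR\le T^{b-1}.$$

Let $U$ be the ball of radius $T^{-b}$ about $\theta_0$. For $\theta\in U\cap\Theta$, condition (iii) with radius $\bar R$ gives

$$K(\theta)\le K(\theta_0)+T^{1-b}\,\mathbb E\bar R^a\le K(\theta_0)+1.$$

By continuity of the density, $\pi(U)=v_dT^{-bd}\pi(\theta_0)e^{-\varepsilon_T}$ with $\varepsilon_T\to0$, where $v_d$ is the volume of the unit ball. Restricting the integral in (4) to $U$,

$$-\log\int e^{-K}d\pi\le\log\frac1{\pi(\theta_0)}+K(\theta_0)+bd\log T+1-\log v_d+\varepsilon_T.$$

Inserting this into (4) proves (5). ∎
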